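# A Tight Lower Bound on the Rebuild Size of Strongly Balanced Cyclic kd-trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic kd-trees are commonly kept weight-balanced by reconstructing subtrees. If every child must hold a $1/2\pm\alpha$ fraction of its parent's points, this writes $O((\log n)/\alpha)$ nodes per insertion, amortized. The Pkd-tree of Men, Shen, Gu and Sun reaches height $\log n+O(1)$ by taking $\alpha=\Theta(1/\log n)$, where this bound is $O(\log^2 n)$. One may hope to write fewer nodes by reusing old subtrees.

We show that reuse gives no asymptotic improvement in this regime. For every fixed dimension $D\ge2$ and every $n^{-1/(9D)}\le\alpha\le O(1)/\log n$, we give an explicit sequence of $n$ insertions on which any algorithm that maintains an $\alpha$-balanced kd-tree with cyclic splitting dimensions writes $\Omega((\log n)/\alpha)$ nodes per insertion. A node is written when it enters the tree, or when its children or stored points change. The bound holds for randomized, offline and batch algorithms. If $\alpha\le1/(100\log n)$, it also holds for trees that always split the widest dimension.

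## 1 Introduction

The kd-tree [3] is a standard index for low-dimensional points. Rotations do not preserve its space partition, so dynamic single-tree versions usually follow Overmars [13]: they tolerate an imbalance $\alpha$, and reconstruct any subtree that exceeds it. The Pkd-tree [12] makes this scheme parallel and cache-efficient, with $O((\log^2n)/\alpha)$ amortized work per update.

The authors of [12] observe that $\alpha=O(1)/\log n$ gives height $\log n+O(1)$. With cyclic splitting, this height yields the classic $O(n^{1-1/D})$ range counting bound. They also measure how the *rebuild size*, the number of nodes involved in reconstruction, depends on $\alpha$. Its amortized value is $O((\log n)/\alpha)$.

Reconstruction looks wasteful. It discards a whole subtree to move one splitter past an $\alpha$ fraction of the points. A better algorithm might repair the top levels and reattach the old subtrees below them. We are not aware of an earlier lower bound that excludes this.

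**We prove that for strongly balanced cyclic kd-trees, no algorithm has an asymptotically smaller worst-case amortized rebuild size than partial rebuilding.** Tab. 1 summarizes the consequences.

| Amortized cost per insertion | Partial rebuilding | Lower bound (this paper) |
|---|---|---|
| Rebuild size, $n^{-1/(9D)}\le\alpha\le O(1)/\log n$ | $O((\log n)/\alpha)$ | $\Omega((\log n)/\alpha)$ |
| Rebuild size, $\alpha=\Theta(1/\log n)$ | $O(\log^2n)$ [4] | $\Omega(\log^2n)$ |
| Work, $\alpha=\Theta(1/\log n)$ | $O(\log^3n)$ [4, 12] | $\Omega(\log^2n)$ |

**Table 1: Bounds for $\alpha$-balanced cyclic kd-trees in fixed dimension $D\ge2$.** The last row assumes that each written node costs at least unit work.

**Forcing the Splitters to Move.** Our sequence grows a nearly uniform point set at its left boundary. Adding a slab of width $\sigma$ shifts most splitters within distance about $\sigma/\alpha$. This happens for $\Omega(\log n)$ values of $\sigma$ at once. On uniform data it is not enough, since a shift by a multiple of the cell width lets the tree reuse its cells.

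**Amplification.** We add a weak density term that is locally proportional to $xy$. Two trees whose cuts are offset at the scale of this term leave that scale with cells of different *shapes*. The algorithm can use its slack to undo a shape difference of about $\alpha\sqrt L$ over $L$ levels. Before it succeeds, the difference creates new offsets, which a stronger and finer term amplifies again. A short chain of such *amplifiers* ends in a constant difference between cells of constant size, so the small subtrees cannot be reused.

**Paying for the Amplifiers.** Each value of $\sigma$ needs its own chain, and changing the chain costs insertions. An amplifier of amplitude $\alpha Q$ can bridge nearly $Q^2$ levels, so strong amplifiers are replaced rarely. All replacements together cost $O(n)$ insertions when $\alpha=O(1)/\log n$.

**Scope.** The bound concerns the weight-balance invariant. It does not apply to other ways of keeping height $\log n+O(1)$, or to constant $\alpha$, such as the default $0.3$ in [12].

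## 2 Preliminaries

The dimension $D\ge2$, the leaf wrap $\phi\ge1$ and a number $A>0$ are constants. We write $\log$ for $\log_2$ and call the first two coordinates $x$ and $y$. Tab. 2 lists the main notation.

**The kd-Tree.** Points have distinct coordinates in each dimension. A leaf stores between $1$ and $\phi$ points. An interior node cuts its cell by an axis-parallel hyperplane. The tree is *cyclic* if each interior node at depth $t$ cuts dimension $(t\bmod D)+1$.

Let $|v|$ be the number of points under $v$. The tree is *$\alpha$-balanced* if each child $v'$ of each node $v$ satisfies
$$\bigl|\,|v'|-|v|/2\,\bigr|\le\alpha|v|+1 .$$
The additive term allows for rounding in small subtrees.

**Cost Model.** A batch update turns an old tree into a new one. A node of the new tree is *kept* if it was in the old tree with the same two child nodes or, for a leaf, the same points. Every other node of the new tree is *written*. The *rebuild size* is the number of written nodes.

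Computation, changes to splitters and changes to stored sizes are free. Moving an intact subtree writes none of its nodes. A node that is absent after one batch and returns later is written again. Splitting a batch into single insertions cannot decrease the total rebuild size.

**Tools.** The van der Corput sequence is $\theta(\sum_i b_i2^i)=\sum_i b_i2^{-i-1}$ for $b_i\in\{0,1\}$. If $t$ is a power of two, any $t$ consecutive nonnegative integers have exactly one $\theta$-value in each interval $[u/t,(u+1)/t)$, $0\le u<t$.

We also use Erdős's Littlewood–Offord inequality [10]. If $u$ real numbers all exceed $\zeta\ge0$ in absolute value, at most $\binom{u}{\lfloor u/2\rfloor}=O(2^u/\sqrt u)$ of their $2^u$ signed sums lie in any closed interval of length $2\zeta$.

| Symbol | Meaning |
|---|---|
| $N=2^K$ | side length of the domain |
| $f=m(1+g)$ | density of the points |
| $\lambda_i=2^{e_i}$, $\delta_i$ | wavelength and amplitude of amplifier $i$ |
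| $q_i=2^{r_i}$ | precision of stage $i$ |
| $a_i$, $b_i$ | first and last round of stage $i$ |
| $\xi_i$, $\eta_i$ | thresholds for offset and shape difference |

**Table 2: Main notation.**

## 3 The Hard Insertion Sequence

Let $n^{-1/(9D)}\le\alpha\le A/\log n$. Round $\alpha$ up to a power of two, which only weakens the invariant. Let $N=2^K$ be the largest power of two with $N^D\le n$. For large $n$, we have $\alpha\ge N^{-1/8}$ and $\alpha K\le 2A/D\le A$.

Set $\varepsilon=2^{-\lceil\log K\rceil}$, so that $\alpha=O(\varepsilon)$. Let $\Gamma_0=e^{3A+1}$, and let $\Gamma$ be the least power of two that is at least $2\Gamma_0^3$.

The construction uses a large integer constant $r_*$. In Sec. 3 and 4, hidden constants depend only on $D,\phi,A$. We choose $r_*$ large in terms of them, and then take $n$ sufficiently large.

### 3.1 Sequence Description

**Amplitudes.** For $0\le i<M$, define
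$$r_i=(r_*+i)^3,\qquad q_i=2^{r_i},\qquad \delta_i=\varepsilon q_i^{30},\qquad L_i=q_i^{31},$$
where $M$ is the least integer with $q_{M-1}^{40}\ge K$. The last stage is special: $r_M=r_0$, $q_M=q_0$ and $\delta_M=q_0^{-8}$.

We have $2\le M=O(\log K)$ and $q_{i+1}\le q_i^{1.01}$. Hence $q_i^{38}\le K^{0.96}$ for all $i$, and
$$\varepsilon q_i^{30}\le\delta_i\le q_i^{-8}\quad(i\le M),\qquad \delta_i\le\delta_{i+1}/2\quad(i<M).\tag{1}$$

Given wavelengths $\lambda_i=2^{e_i}$, define
$$\xi_i=\frac{\lambda_i}{q_i^4},\quad \eta_i=\frac{\delta_i}{q_i^7},\quad 2^{b_i}=\frac{\varepsilon\lambda_i}{\delta_i},\quad 2^{a_0}=\frac{\xi_0}{\alpha},\quad 2^{a_i}=\frac{\xi_i}{\varepsilon}\ \ (1\le i\le M).$$
Also set $a_{M+1}=k_*=32r_0$.

**Patterns.** Let $\psi$ be the triangle wave of period $1$ with $\psi(u)=u$ on $[-\frac14,\frac14]$ and $\psi(u)=\frac12-u$ on $[\frac14,\frac34]$. The *amplifier* $(i,\lambda)$ is the function $\delta_i\psi(x/\lambda)\psi(y/\lambda)$.

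For $0\le j\le K-r_0$, let $t_j=j-\log(2\Gamma/(\alpha q_0^4))$. If $t_j\notin[K/2,3K/4]$, set $g_j=0$. This includes $j=K-r_0$. Otherwise, $g_j$ is the sum of the amplifiers $(i,2^{e_i})$ for $0\le i\le M$, where:

- $e_0$ is the largest multiple of $L_0$ that is at most $t_j$;
- for $1\le i<M$, $e_i$ is the largest multiple of $L_i$ for which $a_i\le b_{i-1}$;
- $e_M=\lceil K/4\rceil$.

Since $L_i\le K^{0.8}$, we have $b_{M-1}\ge K/2-o(K)\ge a_M$. Thus all wavelengths are at least $N^{1/4}$, and
$$a_i>e_i>b_i\ge a_{i+1}\quad(i\le M),\qquad b_i-a_{i+1}\le q_i^{40}\quad(i<M).\tag{2}$$
The last bound uses $L_{i+1}\le q_i^{40}$ for $i<M-1$, and $K\le q_{M-1}^{40}$.

Each $e_i$ is nondecreasing in $j$. For $i<M$ it takes at most $K/L_i$ values. So the distinct amplifiers used by all the $g_j$ have total amplitude at most
$$\delta_M+\sum_{i<M}\delta_iK/L_i\le3/q_0.\tag{3}$$
Each amplifier is used for an interval of indices $j$, so $\sum_j\|g_j-g_{j-1}\|_\infty=O(1/q_0)$.

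Define the *pattern* $\pi_j=m_j(1+g_j)$, where
$$m_{K-r_0}=\tfrac12,\qquad m_{j-1}=m_j\exp(-2\|g_j-g_{j-1}\|_\infty).$$
Then $\pi_{j-1}\le\pi_j$ everywhere. Every $m_j$ and every $\pi_j$ equals $\frac12+O(1/q_0)$.

**The Sequence.** It is easier to describe the sequence backward in time. Start with the density $f=\frac12$ on $[0,N)^D$, and run Alg. 1 on $I=[0,N/q_0)$. The *slab* over $I$ is $I\times[0,N)^{D-1}$.

**Algorithm 1: The hard sequence in reverse.**

```
Erase(I)    // |I| = 2^j; its slab is leftmost and has density π_j
  if j = 0 then set f ← 0 on the slab over I and return
  for I' in (left half of I, right half of I) do
    set f ← π_{j-1} on the slab over I'
    Erase(I')
```

A *state* is the density before or after an assignment. Its point set is
$$P(f)=\{p\in\{0,\dots,N-1\}^D:\theta(p_2)<f(p)\}.$$
Each grid point receives a fixed perturbation in $[0,\frac14)^D$ that makes all coordinates distinct.

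The states decrease pointwise. Read backward, they give a sequence of batch insertions, whose first batch is the point set of the final state. Empty batches are skipped. One last batch of arbitrary points brings the total to $n$.

### 3.2 Theoretical Analysis

A state has the form $f=m(x)(1+g)$ on its support, which is a box. We take this box as the root cell.

The function $g$ is a sum of distinct amplifiers. Each amplifier $(i,\lambda)$ is restricted to a union of slabs over intervals $[u\lambda,(u+1)\lambda)$, and $m$ is constant on each such interval. Since $\psi(0)=0$, the restricted amplifier is $O(\delta_i/\lambda)$-Lipschitz.

**Lemma 3.1 (Counting).** *Let $R$ be a box in the support of a state $f$, with sides at most $s$, where $s\ge1$. Then*
$$|P(f)\cap R|=\int_Rf+O\bigl(s^D(s^{-1/2}+N^{-1/8})\bigr).$$
*If all sides are at least $12$, each face of the bounding box of $P(f)\cap R$ is within $6$ of the corresponding face of $R$.*

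*Proof.* Let $t\ge1$ be a power of two within a factor $2$ of $\min\{s^{1/2},N^{1/8}\}$. Tile the domain by bars of $t$ unit cubes stacked along $y$. Bars that meet the boundary of $R$ have total volume $O(ts^{D-1})$.

On a bar inside $R$, the density varies by $O(tN^{-1/4})=O(1/t)$. By the property of $\theta$, its point count differs from the integral of $f$ by $O(1)$. There are at most $s^D/t$ such bars, which proves the estimate.

For the second claim, $f\ge\frac14$ on its support. So among any four consecutive $y$-values, one has all its grid points in the support present. ∎

In a cyclic tree, *round $k$* consists of the $D$ levels starting at depth $D(K-k)$. A cell at that depth is a *$k$-cell*. Rounds are thus numbered downward. The *nominal* side of a cell in a dimension is $N2^{-u}$, where $u$ is the number of proper ancestors that cut that dimension.

**Lemma 3.2 (Cell shapes).** *Fix $\gamma\in(0,1]$. For large enough $r_*$ and $n$, every $\alpha$-balanced cyclic tree on a state is complete to depth $D(K-r_0)$. Down to that depth, each side of each cell is within a factor $e^{3\alpha K+\gamma}\le\Gamma_0$ of nominal.*

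*Proof.* We use induction on depth. Let $R$ be a cell in round $k>r_0$ that satisfies the bound. It has more than $\phi$ points, so it is split. By balance and Lem. 3.1, each child $R^+$ satisfies
$$\int_{R^+}f\Big/\int_Rf=\tfrac12\pm\bigl(\alpha+O(2^{-k/2}+N^{-1/8})\bigr).$$
As $f$ is nearly constant, $R^+$ has sides $\Theta(2^k)$.

Let $\bar g(R)$ be the $m$-weighted average of $g$ over $R$. Let $\operatorname{len}$ be the length in the dimension being cut, where $x$-lengths are weighted by $m$. The integral of $f$ over a box is its weighted volume times $1+\bar g$. Therefore
$$\ln\frac{2\operatorname{len}(R^+)}{\operatorname{len}(R)}=\ln\frac{1+\bar g(R)}{1+\bar g(R^+)}\pm\bigl(3\alpha+O(2^{-k/2}+N^{-1/8})\bigr).\tag{4}$$

Consider one restricted amplifier $(i,\lambda)$. It is a product of a function of $x$ and a function of $y$, and full periods of either integrate to zero. So its average over $R$ or $R^+$ is $O(\delta_i\lambda^2/4^k)$. Together with the Lipschitz bound, its contribution to $\bar g(R)-\bar g(R^+)$ is
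$$O\bigl(\delta_i\min\{2^k/\lambda,\ \lambda^2/4^k\}\bigr).\tag{5}$$

Over all rounds, (5) sums to $O(\delta_i)$. By (3), the cuts in one dimension along a path contribute at most $3\alpha K+O(q_0^{-1/2}+KN^{-1/8})$ to the sum of (4), in absolute value. The root's deviation from nominal and the weighting by $m$ add $O(1/q_0)$. The total is at most $3\alpha K+\gamma$. ∎

## 4 Lower Bound for One Epoch

We now show that removing one thin slab changes a constant fraction of the small subtrees in a much thicker slab, however the two trees are chosen.

### 4.1 Epoch Description

A call Erase($I$) with $|I|=2^j$ is *active* if $t_j$ is a multiple of $L_0$ in $[K/2,3K/4]$. Fix an active call, and take all stage parameters from $g_j$. Then $e_0=t_j$ and $|I|=2\Gamma\cdot2^{a_0}$.

Let $\bar x$ be the midpoint of $I$. The call's *zone* is the slab over the right half of $I$. Define
$$H=\frac{2^{a_0}}{4\Gamma},\qquad \sigma=\frac{\lambda_0}{q_0^3},\qquad Z=[\bar x+H,\bar x+2H)\times[0,N)^{D-1}.$$
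An *epoch* is a subcall on an interval of length $\sigma$ inside $[\bar x-H,\bar x)$. The active call has $H/\sigma=1/(4\Gamma q_0\alpha)$ epochs.

Fix an epoch. Let $T$ and $T'$ be any $\alpha$-balanced cyclic trees on the states at the start and end of this subcall. The second state is the first with its leftmost slab of width $\sigma$ removed. In both, the zone has density $\pi_j$.

A reused subtree may change depth. We therefore fix an integer $\nu$ with $2^{|\nu|}\le2\Gamma_0^2$, and later take a union bound over $\nu$. Let $z=(x,y,\dots)$ be uniform in $Z$. For $k_*\le k\le a_0$, let $R_k$ be the $k$-cell of $T$ containing $z$, and let $R'_k$ be the $(k+\nu)$-cell of $T'$ containing $z$. We renumber the rounds of $T'$ accordingly. All sides of these cells lie in $[2^k/\Gamma,\Gamma2^k]$.

We record four facts. Statements about $T$ also hold for $T'$.

**(F1) Pairs.** Each $k$-cell of one tree meets $O(1)$ $k$-cells of the other. So there are $O(\operatorname{vol}(Z)/2^{kD})$ possible pairs $(R_k,R'_k)$. An event has probability $O(p)$ if it occupies volume $O(p2^{kD})$ within each pair.

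**(F2) Positions.** The cell $R_{a_0}$ starts at the left end of the support. Otherwise its path passed a left sibling of width at least $4H$, whereas $z$ is within $3H$ of that end. Hence $R_{a_0}$ lies in the slab over $I$. For $k\le e_0$, the cell $R_k$ lies in the zone, because $\Gamma\lambda_0\le H$.

From now on, we measure $x$ by $\int m/m_j$, using the $m$ of the first state for both trees. On the zone, this is only a translation.

**(F3) Distortion.** For each cut in round $k\le a_0$ on the path of $z$, the quantity (4) is $O(\tau_k)$, where
$$\tau_k=\alpha+2^{-k/2}+\sum_{i=0}^M\delta_i\min\{2^k/\lambda_i,\ \lambda_i^2/4^k\}.$$
For any cell in the zone, this is (4) and (5). For $k>e_0$, the cell may also meet amplifiers $(i,\lambda)$ over the left half of $I$. These have $\lambda\le\lambda_i$, so for each $i$ their bounds (5) sum geometrically to $O(\delta_i\lambda_i^2/4^k)$.

**(F4) Bisection.** Let $l<k$. Bisect a side of $R_k$ exactly, $k-l$ times, following the left and right choices of $z$. The resulting endpoints are within $O(\sum_{l<u\le k}2^u\tau_u)$ of those of $R_l$. Indeed, each new endpoint inherits the average of two old errors, plus the error in (F3).

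**Lemma 4.1 (Error sums).** *For $0\le i\le M$:*

1. *For $b_i\le k\le a_i$, the terms of $\tau_k$ other than that of amplifier $i$ sum to $O(\varepsilon)$.*
2. $\sum_{k=b_i}^{a_i}\tau_k=O(q_i^{-8})$ *and* $\sum_{k=b_i}^{a_i}2^k\tau_k=O(\xi_i)$.
3. $\sum_{k=a_{i+1}}^{b_i}\tau_k^2=O(\eta_i^2/q_i^2)$.

*Proof.* For $k\le b_u$, the term of amplifier $u$ is at most $\varepsilon2^{k-b_u}$. For $u\ge1$ and $k\ge a_u$, it is at most $\varepsilon^2q_u^8\,4^{a_u-k}\le\varepsilon4^{a_u-k}$. By (2), these bounds sum geometrically. Also $\alpha=O(\varepsilon)$, and $2^{-k/2}\le\varepsilon$ for $k\ge b_M$. This proves part 1.

For $i\ge1$, we have $a_i-b_i\le2\log(1/\varepsilon)$. The sums in part 2 are then $O(\varepsilon\log(1/\varepsilon)+\delta_i)$ and $O(\varepsilon2^{a_i}+\delta_i\lambda_i)$, as required. For $i=0$, they are
$$O\Bigl(\alpha(a_0-b_0)+2^{-b_0/2}+\sum_u\delta_u\Bigr)\quad\text{and}\quad O\Bigl(\alpha2^{a_0}+2^{a_0/2}+\sum_u\delta_u\lambda_u\Bigr).$$
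Here $\alpha(a_0-b_0)\to0$, $2^{-a_0/2}\le\alpha$ and $\sum_u\delta_u\le2q_0^{-8}$. This proves part 2.

In the range of part 3, $\tau_k=O(\varepsilon+2^{-k/2})$. For $i<M$, (2) bounds the sum by $O(\varepsilon^2q_i^{40})$, while $\eta_i^2/q_i^2=\varepsilon^2q_i^{44}$. For $i=M$, the sum is $O(1/K+2^{-k_*})=O(q_0^{-32})$, and $\eta_M^2/q_M^2=q_0^{-32}$. ∎

Let $w_k,h_k$ be the $x$- and $y$-lengths of $R_k$, and let $x_k,y_k$ be the coordinates of its center. Primes refer to $T'$. The *mismatch* is
$$\Delta_k=\max\{|\ln(w_k/w'_k)|,\ |\ln(h_k/h'_k)|\}.$$
Each stage has two events:

- $F_i$ (the shapes agree after stage $i$): $\Delta_{b_i}<\eta_i$.
- $S_i$ (the cuts are offset): $|x_l-x'_l|\ge\xi_i$ for all $l\in[e_i-2r_i,e_i-r_i]$, or $|y_l-y'_l|\ge\xi_i$ for all such $l$.

### 4.2 From Mismatch to Offset

We first show that a mismatch usually survives until the next stage.

**Lemma 4.2 (Persistence).** *For $0\le i\le M$, $\Pr[\neg F_i\text{ and }\Delta_{a_{i+1}}<\eta_i/2]=O(1/q_i)$.*

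*Proof.* On this event, $\ln(w_k/2^k)$, $\ln(h_k/2^k)$ or a primed counterpart changes by at least $\eta_i/4$ between $k=b_i$ and $k=a_{i+1}$.

Take a uniform point in a $b_i$-cell that meets $Z$. This cell lies in the zone. Given the path so far, the increment in round $k$ is $\ln(1\pm\beta)$ with probability $(1\pm\beta)/2$, for some $\beta=O(\tau_k)$. Its conditional mean and second moment are $O(\tau_k^2)$.

With $V=\sum\tau_k^2$ over these rounds, the expected absolute total change is $O(V+\sqrt V)=O(\eta_i/q_i)$. The cells that meet $Z$ have total volume $O(\operatorname{vol}Z)$, so Markov's inequality finishes the proof. ∎

Two grids with slightly different spacings are out of phase almost everywhere. In the first stage, the removed slab supplies the phase difference even if the spacings agree.

**Lemma 4.3 (Offset).** *We have $\Pr[F_0\wedge\neg S_0]=O(r_0/q_0)$. For $1\le i\le M$,*
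$$\Pr[F_i\wedge\neg S_i\wedge\Delta_{a_i}\ge\eta_{i-1}/2]=O(r_i/q_i).$$

*Proof.* Drop the subscript $i$. Fix a pair $(R_a,R'_a)$ on which the event occurs somewhere. By $F_i$, (F3) and Lem. 4.1, $\Delta_a=O(q^{-8})$.

Choose the coordinate $x$ if $i=0$, and otherwise a coordinate attaining $\Delta_a$. Let the two sides in that coordinate be $[o,o+W]$ and $[o',o'+W']$. Fix $l\in[e-2r,e-r]$, and put $U=2^{a-l}\ge q^2$, $p=W/U$ and $p'=W'/U$. Both spacings are $\Omega(q^2\xi)$.

By (F4) and Lem. 4.1, the side of $R_l$ is within $O(\xi)$ of $[o+up,o+(u+1)p]$ for an index $0\le u<U$. The analogous statement holds for $T'$. If the two centers are within $\xi$, then
$$\omega_u=o-o'+(u+\tfrac12)(p-p')$$
is within $O(\xi)$ of $p'\mathbb Z$. Call such an index *bad*.

The $\omega_u$ form an arithmetic progression with step $|p-p'|$ and span at most $|W-W'|$. If $W\ne W'$, the fraction of bad indices is at most
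$$\frac1U\Bigl(\frac{|W-W'|}{p'}+2\Bigr)\Bigl(\frac{O(\xi)}{|p-p'|}+1\Bigr)=O\Bigl(q^{-2}+\frac{\xi}{|W-W'|}\Bigr).\tag{6}$$
For $i\ge1$, we have $|W-W'|=\Omega(\eta_{i-1}2^a)$. The last term in (6) is then $O(\varepsilon/\eta_{i-1})=O(q_{i-1}^{-23})=O(1/q)$.

For $i=0$, (F2) gives $o'-o=\tilde\sigma$ for some $\tilde\sigma\in[\sigma/2,2\sigma]$, and $\sigma=q\xi$. If $|W-W'|\ge\tilde\sigma/2$, then (6) is $O(1/q)$. Otherwise every $|\omega_u|$ lies in $[\tilde\sigma/2,3\tilde\sigma/2]$. Since $p'=\Omega(q\sigma)$, no index is bad.

The points with a given index lie in a slab of thickness $O(p)$. Summing over the $r+1$ values of $l$ and applying (F1) proves the lemma. ∎

### 4.3 From Offset to Mismatch

The choices made by $z$ in the two trees form two correlated bit strings. We need an anti-concentration bound for such pairs. For $s\in\{\pm1\}^{3r}$, let $\operatorname{val}(s)=\sum_{l:s_l=1}2^{l-1}$.

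**Lemma 4.4 (Two strings).** *Let $B_l,B'_l,C$ be reals, $\zeta\ge0$, and $t$ an integer. Suppose $|B_l-B'_l|>\zeta$ for $2r<l\le3r$. Then $O(8^r/\sqrt r)$ pairs $(s,s')$ satisfy both*
$$\operatorname{val}(s)-\operatorname{val}(s')=t\quad\text{and}\quad\Bigl|C+\sum_l(B_ls_l-B'_ls'_l)\Bigr|\le\zeta .$$

*Proof.* At most $8^r$ pairs satisfy the first condition, since $s$ determines $s'$. For such a pair, let $U$ be the set of positions $l>2r$ with $s_l=s'_l$.

Flipping a position of $U$ in both strings preserves the first condition. So the pairs with a given $U$ and given bits outside $U$ form a group of size $2^{|U|}$. Within the group, the sum is a constant plus $\sum_{l\in U}(B_l-B'_l)s_l$. If $|U|\ge r/10$, Erdős's inequality shows that an $O(1/\sqrt r)$ fraction of the group satisfies the second condition.

It remains to count pairs with $|U|<r/10$. Given $t$, the difference of the numbers formed by the top $r$ bits has at most two possible values. Given $U$, this difference is a signed sum of distinct powers of two, so it determines the top bits outside $U$. The number of these pairs is therefore at most
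$$2\cdot4^r\sum_{u<r/10}\binom ru2^u\le2\cdot4^r\cdot2^{0.57r}=O(8^r/\sqrt r).\qquad∎$$

**Lemma 4.5 (Amplification).** *For $0\le i\le M$, $\Pr[F_i\wedge S_i]=O(1/\sqrt{r_i})$.*

*Proof.* Drop the subscript $i$. Put $k_1=e-r$, $k_2=e-2r$ and $k_3=e-4r$, so that $b<k_3$. We first treat the case where the $x$-centers are separated.

*Fixing the cells.* The breakpoints of $\psi$ divide the $xy$-plane into squares of side $\lambda/2$. Except with probability $O(1/q)$, both $R_{k_1}$ and $R'_{k_1}$ project into the same square. There the amplifier equals $\kappa(x-x_*)(y-y_*)$, with $|\kappa|=\delta/\lambda^2$ and $|x-x_*|\le\lambda/4$.

Fix such a pair on which $F_i$ occurs somewhere. By (F3) and Lem. 4.1, its heights $h=h_{k_1}$ and $h'=h'_{k_1}$ satisfy $h'/h=1+O(q^{-8})$.

*Expanding the height.* The average of this bilinear function over a box is its value at the center. The $y$-cut in round $l$ moves that center from $(x_{l-1},y_l)$ to $(x_{l-1},y_{l-1})$.

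For $b<l\le k_1$, these boxes have $|\bar g|=O(q^{-8})$. Indeed, amplifiers $0,\dots,i$ have total amplitude at most $2\delta$, and the averages of the later ones sum to $O(\varepsilon)$. By (4) and part 1 of Lem. 4.1,
$$\ln\frac{2h_{l-1}}{h_l}=-\kappa(x_{l-1}-x_*)(y_{l-1}-y_l)\bigl(1+O(q^{-8})\bigr)+O(\varepsilon).$$
The main terms have total absolute value $O(\delta)$. So the errors sum to $O(\delta q^{-8}+\varepsilon\log(\delta/\varepsilon))$. This is $O(\delta q^{-8})$, because $\delta/\varepsilon\ge q^{30}$.

Write $x_{l-1}-x_*=(x-x_*)+(x_{l-1}-x)$. The first part telescopes, and replacing $y_b$ by $y$ in it costs $O(|\kappa|\lambda2^b)=O(\varepsilon)$. In the second part, the rounds $l\le k_3$ contribute $O(|\kappa|4^{k_3})=O(\delta q^{-8})$. Thus
$$\ln\frac{h_b}{2^b}=\ln\frac h{2^{k_1}}-\kappa(x-x_*)(y-y_{k_1})-\kappa\sum_{l=k_3+1}^{k_1}(x_{l-1}-x)(y_{l-1}-y_l)+O(\delta q^{-8}).\tag{7}$$
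The same formula holds for $T'$. The term $\kappa(x-x_*)y$ cancels in the difference.

*Passing to exact grids.* Bisect the $x$- and $y$-sides of both cells exactly, $3r$ times. For the $y$-side of $R'_{k_1}$, use the interval with the same lower end and length $h$.

By (F4), actual endpoints are within $O(\lambda q^{-9})$ of their grid counterparts. The grid spacing is $\Theta(\lambda q^{-4})$. After discarding volume $O(q^{-5}2^{k_1D})$ near the grid lines, $z$ makes the same choices in the trees as in the grids.

Let $s_l,s'_l\in\{\pm1\}$ be the choices of $y$ in the two grids. Let $\hat x_l,\hat x'_l$ be the centers of the grid intervals containing $x$. Define
$$B_l=\tfrac14h2^{l-k_1}(\hat x_{l-1}-x),\qquad B'_l=\tfrac14h2^{l-k_1}(\hat x'_{l-1}-x).$$
For the fixed pair of cells, these depend only on $x$. Replacing the sum in (7) by $\sum B_ls_l$ changes (7) by $O(\delta q^{-10})$. Hence $F_i$ implies
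$$\Bigl|C(x)+\sum_{l=k_3+1}^{k_1}(B_ls_l-B'_ls'_l)\Bigr|\le\zeta,\qquad\zeta=O(\lambda^2q^{-7}),$$
where $C(x)$ also depends only on $x$.

*Counting.* Separation of the $x$-centers gives
$$|B_l-B'_l|=\Omega(2^{k_2}\xi)=\Omega(\lambda^2q^{-6})>\zeta$$
for the $r$ rounds $k_2<l\le k_1$. Fix an $x$ with this property.

Both $y$-grids have spacing $h/8^r$. So $\operatorname{val}(s)-\operatorname{val}(s')$ takes at most two values as $y$ varies, and each pair $(s,s')$ accounts for length at most $h/8^r$. By Lem. 4.4, the qualifying $y$ have total length $O(h/\sqrt r)$. Integrating over the other coordinates and applying (F1) gives the bound.

If the $y$-centers are separated, exchange $x$ with $y$ and heights with widths. The only change is that the $x$-cut of round $l$ precedes the $y$-cut, so its coefficient involves $y_l$ instead of $y_{l-1}$. The event $S_i$ covers these indices too. ∎

### 4.4 Theoretical Analysis

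A subtree of $T$ *occurs* in $T'$ if some subtree of $T'$ has the same shape and the same points in corresponding leaves.

**Theorem 4.6 (One epoch).** *At least half the volume of $Z$ lies in $k_*$-cells of $T$ whose subtrees do not occur in $T'$.*

*Proof.* For fixed $\nu$, Lem. 4.2, 4.3 and 4.5 give $\Pr[F_0]=O(r_0^{-1/2})$ and
$$\Pr[F_i]\le\Pr[F_{i-1}]+O(1/q_{i-1}+r_i^{-1/2}).$$
One more application of Lem. 4.2 yields
$$\Pr[\Delta_{k_*}<\eta_M/2]=O\Bigl(\sum_{i\le M}r_i^{-1/2}\Bigr)=O(r_*^{-1/2}).\tag{8}$$

Suppose the subtree at $R_{k_*}$ occurs at a node $v'$ of $T'$. It has $\Theta(2^{k_*D})$ points, so $v'$ lies within the depth covered by Lem. 3.2.

By Lem. 3.1, the bounding boxes of its two children overlap in every coordinate except $x$. So $v'$ cuts $x$, and its depth is a multiple of $D$. The same lemma shows that the sides of the two cells differ by at most $12$. Therefore $v'$ has depth $D(K-k_*-\nu)$ for one of the $O(1)$ allowed values of $\nu$.

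Except with probability $O(2^{-k_*})$, the point $z$ is more than $6$ from the boundary of $R_{k_*}$. It then lies in the cell of $v'$ as well. For that $\nu$,
$$\Delta_{k_*}=O(q_0^{-32})<q_0^{-15}/2=\eta_M/2.$$
By (8) and a union bound over $\nu$, the subtree occurs with probability $O(r_*^{-1/2})$. This is at most $1/2$ for large $r_*$. ∎

## 5 Bounds for Batch Updates

We now fix $r_*$ and let hidden constants depend on it.

**Theorem 5.1 (Lower bound).** *Fix $D\ge2$, $\phi\ge1$ and $A>0$. For all sufficiently large $n$ and all $n^{-1/(9D)}\le\alpha\le A/\log n$, there is a sequence of batch insertions of $n$ points in total, starting from the empty set, with the following property. Every sequence of $\alpha$-balanced cyclic kd-trees, one after each batch, has total rebuild size $\Omega((n\log n)/\alpha)$.*

*Proof.* Use the sequence of Sec. 3. In insertion order, an epoch leads from $T'$ to $T$. By Thm. 4.6, $T$ has $\Omega(\operatorname{vol}Z)$ disjoint subtrees in the zone that do not occur in $T'$.

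Trace one such subtree backward through the epoch. If a batch writes none of its nodes, the subtree was already present before that batch. So some batch of the epoch writes one of its nodes. Charge the subtree to such a write in the last such batch. The whole subtree is present immediately after that batch.

No write is charged twice. Within one epoch, the charged subtrees are disjoint. Distinct epochs containing the same batch belong to distinct calls on the recursion stack. Each of these calls is processing its left half, so their zones are disjoint.

There are $\Omega(K)$ indices $j$ with active calls. For each, there are $N/(q_02^j)$ calls, each with $\Omega(1/\alpha)$ epochs and with $\operatorname{vol}Z=\Omega(2^jN^{D-1})$. The total is $\Omega(KN^D/\alpha)=\Omega((n\log n)/\alpha)$. ∎

The sequence does not depend on the algorithm, and the bound holds for every sequence of trees. Randomization and knowledge of future batches therefore do not help.

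The matching upper bound is the standard analysis of partial rebuilding [4, 12, 13]. We repeat it in our cost model.

**Theorem 5.2 (Upper bound).** *For $0<\alpha\le1/4$, partial rebuilding maintains an $\alpha$-balanced cyclic kd-tree under $n$ insertions, in any batches, with total rebuild size $O((n\log n)/\alpha)$.*

*Proof.* Route each batch to the leaves. Rebuild, with exact medians, each maximal subtree whose root is unbalanced or is an overfull leaf.

Suppose $v$ has received $u$ points since it was built. Its children's sizes differ from $|v|/2$ by at most $(u+1)/2$, so imbalance implies $|v|\le u/(2\alpha)$. An overfull leaf has $|v|\le\phi+u$. In either case, charge $O(1/\alpha)$ to each of the $u$ points. A point passes through $O(\log n)$ nodes when inserted, and each of them charges it at most once. ∎

The Pkd-tree chooses the dimension of widest stretch. On a rescaled copy of our instance, this rule coincides with the cyclic one.

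**Corollary 5.3 (Widest dimension).** *For $n^{-1/(9D)}\le\alpha\le1/(100\log n)$, Thm. 5.1 also holds for $\alpha$-balanced trees in which every interior node cuts a widest dimension of its current points.*

*Proof.* Multiply coordinate $d$ by $2^{-(d-1)/D}$. At any depth, the dimension next in cyclic order now has the longest nominal side, by a factor of at least $2^{1/D}$.

After rounding, $\alpha K\le1/(50D)$. Take $\gamma=1/(25D)$ in Lem. 3.2, whose bound on a cell uses only the cuts of its ancestors. A cell with cyclic ancestors then has all sides within a factor $e^{0.1/D}$ of nominal. By Lem. 3.1, its points have nearly the same extents, so their widest dimension is the cyclic one.

By induction, the tree is cyclic to depth $D(K-r_0)$. The proof of Thm. 5.1 uses no deeper cuts. ∎

## 6 Related Work

Partial rebuilding is described by Overmars [13]. The closest results to ours are the upper bounds of Men et al. [12] and Blelloch et al. [4]. The latter tolerate imbalance $\Theta(1/\log n)$ and obtain $O(\log^3n+\omega\log^2n)$ amortized work when a write costs $\omega$. Thm. 5.1 shows that their number of node writes is optimal for that invariant, in our model. Brown [6] compares dynamic kd-trees experimentally. Divided kd-trees [14] and relaxed kd-trees [9] ease updates by giving up the cyclic order, and lie outside our result.

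In one dimension, weight-balanced trees with a suitable constant balance parameter need only $O(1)$ amortized rotations [5]. Height $\log n+O(1)$ can be maintained in $O(\log n)$ amortized time [1]. Fagerberg [11] proves rebalancing lower bounds for binary search trees of almost exactly minimum height.

List labeling with linear space has an $\Omega(\log^2n)$ lower bound for smooth algorithms [8] and for deterministic algorithms [7]. Randomized algorithms can beat it [2]. That model charges for every item that moves, whereas a tree can move a whole subtree by changing one pointer. Our amplifiers are what rule out this kind of reuse.

## 7 Conclusion

For cyclic kd-trees in fixed dimension $D\ge2$ and $n^{-1/(9D)}\le\alpha\le O(1)/\log n$, the optimal amortized rebuild size is $\Theta((\log n)/\alpha)$. At $\alpha=\Theta(1/\log n)$, the $O(\log^3n)$ update work of [12] can thus improve by at most one logarithmic factor while this invariant and cost model are kept. Our amplifiers become too expensive when $\alpha\log n$ is unbounded, and we leave the optimal rebuild size in that range open.
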